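# How Well a Drifting Convex Cost Can Be Tracked with a Zeroth Order Oracle

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how well the minimum of a time-varying convex cost on $\mathbb R^n$ can be tracked from one exact function value per step, when the cost changes by at most $\delta$ in the supremum norm between consecutive evaluations. The costs are fixed in advance, algorithms may use randomness and unlimited computation, and the reported estimate is scored rather than the query point. For 1-Lipschitz costs with minimisers in the unit ball, the minimax asymptotic suboptimality is $\min\{1,(n\delta)^{1/3},n^2\delta\}$, up to logarithmic factors in $n$ and $1/\delta$. For smooth $\sigma$-strongly convex costs with condition number $\kappa$, an expected tracking error of $O(n\log(n\kappa)\sqrt{\delta/\sigma})$ is attainable. This is optimal up to logarithmic factors when $\kappa\ge n^6$. The lower bounds assume that $n$ exceeds an absolute constant.**

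***Index Terms*—Optimization algorithms, Time-varying optimization, Oracle complexity**

## I. Introduction

A finite difference needs two measurements, and a time-varying cost does not stay still between them. Shames, Selvaratnam and Manton [1] modelled this by allowing the two measured functions to differ by $\delta$ at every point. For a random finite-difference method they bounded the asymptotic expected distance to the minimiser. However that method is tuned, their bound is at least of order $n\sqrt{\kappa\delta/\sigma}$. This raises the question of how much of the bound is forced by the oracle. They also list non-smooth costs as a future direction.

This paper studies both questions when the bound $\delta$ applies to every pair of consecutive evaluations. The factor $\sqrt\kappa$ can be replaced by a logarithm. The factor $n$ cannot be improved, beyond logarithms, in a bound valid for all $\kappa$.

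*Literature Review:* Variation in the supremum norm was introduced to non-stationary optimisation in [2]. With noisy values, and with the queries themselves scored, the average regret is of order $\delta^{1/3}$; the bound in [3] for general convex costs is $\tilde O(n^{5/3}\delta^{1/3})$. Optimal first-order tracking under bounded motion of the minimiser is treated in [4].

A fixed convex function can be minimised with $\tilde O(n^2)$ exact values [5], [6], and this was recently shown to be nearly optimal [7], [8]. These results do not settle the tracking problem. For an upper bound, a method that takes $n^2$ steps must tolerate a total drift comparable to its target accuracy. Restarting the noise-tolerant method of [9], which uses $\tilde O(n^{4.5})$ values with errors of order $\varepsilon/n$, gives suboptimality $\tilde O(n^{5.5}\delta)$. For a lower bound, a hard function can only be introduced slowly, and the algorithm can study it in the meantime.

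*Contributions:* Let $\mathcal G$ be the minimax asymptotic suboptimality for 1-Lipschitz costs with minimisers in the unit ball, and let $\mathcal E$ be the minimax asymptotic tracking error for smooth strongly convex costs. For $n$ above an absolute constant and $\delta\le1$, we prove

$$\frac{c}{\log^2 n}\min\{1,(n\delta)^{1/3},n^2\delta\}\le\mathcal G\le C\min\Big\{1,(n\delta)^{1/3},n^2\delta\log^2\frac{2n}\delta\Big\}.$$

For any $\delta>0$ we also prove

$$\frac{c\,n}{\log n}\sqrt{\delta/\sigma}\le\mathcal E\le Cn\log(n\kappa)\sqrt{\delta/\sigma},$$

where the left inequality requires $\kappa\ge n^6$ and $n$ above an absolute constant.

The main tool is an optimal transport potential. It shows that cutting near the mean makes progress for distributions that need not be log-concave, and that the cuts may be inexact. The resulting algorithm is not computationally efficient.

Several ingredients are borrowed. The reduction to a Bayesian problem follows [10]. Our potential is a version for measures of the mean width, which is used as a potential in [11], in the extremal position of [12]. We also use Lewis's position [13], the two-scale perturbation of [6], and a one-step Huber estimator [14]. The lower bound uses a maximum of hidden linear forms, as in [7], and estimates their posterior means, as in [8]. It adds decoys, which make advance study useless.

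## II. Zeroth-order oracle

Let $n\ge2$, and let $f_1,f_2,\dots:\mathbb R^n\to\mathbb R$ be convex functions fixed in advance. At time $t$ an algorithm chooses $x_t$, receives $f_t(x_t)$, and reports an estimate $y_t$. It may be randomised, and it knows the constants in the assumptions below.

Write $\operatorname{gap}_t(x)=f_t(x)-\inf f_t$, and let $\mathbb B$ be the Euclidean unit ball. The letters $c$ and $C$ denote positive absolute constants, and $\xi$ is a standard Gaussian vector.

**Assumption 1** (Bounded change between evaluations)**.** *For all $t$ and $x$, $|f_{t+1}(x)-f_t(x)|\le\delta$.*

**Assumption 2** (Lipschitz costs)**.** *Each $f_t$ is 1-Lipschitz and has a minimiser in $\mathbb B$, and $\delta\le1$.*

**Assumption 3** (Smooth, strongly convex costs)**.** *Each $f_t$ is twice continuously differentiable, with $\sigma I\preceq\nabla^2f_t\preceq LI$. Its minimiser is $x_t^\star$, and $\kappa=L/\sigma$.*

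Define

$$\mathcal G=\inf\,\sup\,\limsup_{t\to\infty}\mathbb E\operatorname{gap}_t(y_t),\qquad \mathcal E=\inf\,\sup\,\limsup_{t\to\infty}\mathbb E\|y_t-x_t^\star\|.$$

The infima are over algorithms. The supremum is over sequences satisfying Assumptions 1 and 2 for $\mathcal G$, and Assumptions 1 and 3 for $\mathcal E$.

**Remark II.1.** *In [1], the bound $\delta$ holds within each pair of evaluations, and between pairs only the motion of the minimiser is bounded. Assumption 1 treats all evaluations alike and needs no separate bound on that motion. It is therefore a different hypothesis from theirs.*

We first construct a search that reaches accuracy $\varepsilon\in(0,1]$ while the cost drifts. Fix $\Lambda\ge\log(2n/\varepsilon)$ and put

$$\rho=\varepsilon/100,\qquad N=C_1n,\qquad K=\sqrt{C_2\Lambda}.$$

We choose a small absolute constant $\beta$, then a large integer $C_1$, then a large $C_2$.

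Call a law $\nu$ *admissible* if it is the law of $z=z_0+\rho U$, where $z_0\in\mathbb B$ is random and $U$ is independent of $z_0$ and uniform on the unit sphere. Let $\bar z$ be its mean, and define

$$m(g)=\mathbb E|\langle g,z-\bar z\rangle|,\qquad w(\nu)=\max\mathbb E\langle\xi,z\rangle,\qquad\Phi(\nu)=\min_{\det A=1}\log w(A\nu).$$

The maximum is over couplings of $\xi$ and $z$, and $A\nu$ is the law of $Az$. When coordinates are changed, $g$ transforms as a linear functional, so $m(g)$ is unchanged.

The quantity $w$ is invariant under rotations and translations. For positive definite $A$, the coupling $U=\xi/\|\xi\|$ gives

$$w(A\nu)\ge\frac{\rho\operatorname{tr}A}{2\sqrt n}. \tag{1}$$

Hence the minimum defining $\Phi$ is attained, and

$$\log(\rho\sqrt n/2)\le\Phi(\nu)\le\log(2\sqrt n). \tag{2}$$

The first lemma shows that a cut makes progress whenever its violation is small compared with $m(g)$.

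**Lemma 1.** *Let $z=z_0+\rho U$ have admissible law $\nu$. Let $\mathcal H$ be a $\sigma$-field such that $U$ is independent of $(z_0,\mathcal H)$, and let $\nu'$ be the law of $z$ given $\mathcal H$. For any $b>0$, event $E\in\mathcal H$ and $\mathcal H$-measurable vector $g$,*

$$\mathbb E\,\Phi(\nu')\le\Phi(\nu)-\frac1{2nK^2}\,\mathbb E\left[1_E\left(\frac1{20}-\frac{(\langle g,z-\bar z\rangle+b)_+}{m(g)+b}\right)\right]. \tag{3}$$

*Proof.* Translate so that $\bar z=0$, and change coordinates by the minimising matrix $A$. Write $w=w(\nu)$. By (1), $\|z\|\le3\|A\|\le Qw$, where $Q=6\sqrt n/\rho$. Take $C_2$ large enough that $24nKQe^{-K^2/2}\le1$.

By Brenier's theorem [15], the optimal coupling is unique and has the form $z=\nabla\varphi(\xi)$, with $\varphi$ convex and Lipschitz. With $\varphi^*$ the convex conjugate,

$$w=\mathbb E\varphi(\xi)+\mathbb E\varphi^*(z).$$

The map $A\mapsto w(A\nu)$ is the support function of the compact convex set of matrices $\mathbb E[\xi z^\top]$ arising from couplings. Uniqueness makes it differentiable at $I$. Since $I$ minimises it subject to $\det A=1$, the optimal coupling satisfies $\mathbb E[\xi z^\top]=(w/n)I$. For a fixed vector $g$ it follows that

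$$\frac wn\|g\|^2=\mathbb E\langle g,\xi\rangle\langle g,z\rangle\le K\|g\|m(g)+\|g\|^2Qw\,e^{-K^2/2}.$$

Therefore

$$\|g\|\le2nK\,m(g)/w. \tag{4}$$

Put $\lambda=1_E\,w/\big(2nK^2(m(g)+b)\big)$ and $u=\lambda g$. By (4), $\|u\|\le1/K$. Define

$$\tilde\varphi(x)=\min\{\varphi(x),\ \varphi(x-u)-\lambda b\}.$$

Fenchel's inequality, applied to each branch of the minimum, gives for all $x$ and $z$

$$\langle x,z\rangle\le\tilde\varphi(x)+\varphi^*(z)+\lambda(\langle g,z\rangle+b)_+. \tag{5}$$

Hold $g$ and $\lambda$ fixed. Convexity and a Gaussian change of measure give

$$\begin{aligned}\mathbb E_\xi[\varphi(\xi)-\tilde\varphi(\xi)]&\ge\lambda\,\mathbb E_\xi(\langle g,\nabla\varphi(\xi-u)\rangle+b)_+\\&=\lambda\,\mathbb E_\xi\big[(\langle g,\nabla\varphi(\xi)\rangle+b)_+\,e^{-\langle u,\xi\rangle-\|u\|^2/2}\big].\end{aligned}$$

The exponential is at least $e^{-3/2}$ outside the event $\langle u,\xi\rangle>K\|u\|$, which has probability at most $e^{-K^2/2}$. Since $\nabla\varphi(\xi)$ has law $\nu$ and mean zero, the mean of the positive part is at least $\max\{m(g)/2,b\}\ge(m(g)+b)/3$. By (4), the exceptional event contributes at most

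$$e^{-K^2/2}(\|g\|Qw+b)\le(m(g)+b)/12$$

to that mean. Consequently,

$$\mathbb E_\xi[\varphi(\xi)-\tilde\varphi(\xi)]\ge\lambda(m(g)+b)/20.$$

Integrate (5) against an optimal coupling for $\nu'$, and then average over $\mathcal H$. The average of $\int\varphi^*d\nu'$ is $\int\varphi^*d\nu$. Hence

$$\mathbb E\,w(\nu')\le w-\mathbb E\big[\lambda\big((m(g)+b)/20-(\langle g,z\rangle+b)_+\big)\big].$$

Finally, $\Phi(\nu')\le\log w(\nu')\le\Phi(\nu)+w(\nu')/w-1$. This proves (3). □

We next obtain such a cut from $O(n)$ values of a changing function. Given an admissible $\nu$, use the coordinates of Lemma 6 (in the appendix). In these coordinates,

$$\bar z=0,\qquad\mathbb E\|z\|=\sqrt n,\qquad\|g\|/\sqrt n\le m(g)\le\|g\|. \tag{6}$$

Let $\|x\|_\nu=\sup_{g\ne0}\langle g,x\rangle/m(g)$, and put

$$s=\frac\beta{(K+1)\sqrt n},\qquad h=\frac{s^2}{600\Lambda}.$$

By Lemma 6,

$$\mathbb E\|s\xi\|_\nu\le\beta,\qquad\mathbb P(\|s\xi\|_\nu>\beta)\le ne^{-K^2/2}. \tag{7}$$

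A *stage* consists of three steps.

1. Draw $X\sim\mathcal N(0,s^2I)$ and set $X'=(1-h^2/s^2)^{1/2}X$. Query the $2N$ points $Y_i=X'+h\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors. Add independent noise, uniform on $[-\delta,\delta]$, to each value, and call the result $R_i$.

2. By any measurable rule, find $(a,g_0)$ such that the residuals $r_i=R_i/h-a-\langle g_0,\zeta_i\rangle$ satisfy $|r_i|\le2\beta\mu$ for at least $N/5$ of the indices $i\le N$. Here $\mu=m(g_0)+\varepsilon$.

3. Put $B=4\beta\mu$, and let $\psi$ clip a number to $[-B,B]$. Compute
$$\hat p=\frac1N\sum_{i>N}1_{\{|r_i|\le B\}},\qquad\hat v=\frac1N\sum_{i>N}\psi(r_i)\zeta_i,\qquad\hat g=g_0+\hat v/\hat p.$$

Let $\mathcal A$ be the event that a pair exists in step 2, $\hat p\ge1/10$ and $\|\hat v\|\le20B$. Outside $\mathcal A$, set $\hat g=0$.

Let $f$ be the cost at the start of the stage. The stage is *successful* if

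$$\mathbb P\big(f(Y_1)-\inf f\le\varepsilon\mid X\big)\ge0.01.$$

Denote this event by $\mathcal S$. It depends only on $f$ and $X$.

**Lemma 2.** *Fix convex costs that are bounded below, are 1-Lipschitz in the original coordinates, and satisfy Assumption 1 with $(2N+1)\delta\le\beta\varepsilon h$. Then $\mathbb P(\mathcal A)\ge1/4$. If $z$ is a fixed point whose gap is at most $\varepsilon/20$ for every cost in the stage, then*

$$\mathbb E\left[1_{\mathcal A\setminus\mathcal S}\,\frac{(\langle\hat g,z\rangle+\varepsilon/2)_+}{m(\hat g)+\varepsilon/2}\right]\le C\beta\Big(1+\frac{\|z\|}{\sqrt n}\Big), \tag{8}$$

*where $C$ does not depend on $\beta$, $C_1$ or $C_2$.*

*Proof.* The drift hypothesis gives

$$|R_i-f(Y_i)|\le\beta\varepsilon h\quad\text{for all }i. \tag{9}$$

*Existence of a fit.* Write $Y=Y_1$. The pair $(X,Y)$ is exchangeable, and $f$ is almost surely differentiable at both points. Set

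$$D=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle,\qquad\Gamma=\max\{m(\nabla f(X)),m(\nabla f(Y)),\varepsilon\}.$$

The Lipschitz condition gives $\Gamma\le3$.

Let $f^\gamma$ be the supremum of the affine minorants of $f$ whose slopes satisfy $m(g)\le\gamma$. Let $D_\gamma\ge0$ be defined as $D$ is, with $f^\gamma$ in place of $f$. Then $D=D_\gamma$ whenever $\Gamma\le\gamma$. Since $X$ and $Y$ have the same law, (7) gives

$$\mathbb ED_\gamma=\big(1-\sqrt{1-h^2/s^2}\big)\,\mathbb E\langle\nabla f^\gamma(X),X\rangle\le\gamma\beta h^2/s^2.$$

Summing over the at most $3\Lambda$ values $\gamma=2^j\varepsilon\le6$, $j\ge0$, yields

$$\mathbb E[D/\Gamma]\le6\Lambda\beta h^2/s^2=\beta h/100.$$

By exchangeability, $m(\nabla f(Y))\le m(\nabla f(X))$ with probability at least $1/2$. Hence the event

$$D\le\beta h\max\{m(\nabla f(X)),\varepsilon\}$$

has probability at least $0.49$. With probability at least $0.32$ over $X$, its conditional probability is therefore at least $1/4$. For such $X$, (9) and Hoeffding's inequality show that the tangent plane of $f$ at $X$ supplies a valid pair in step 2, except with probability $0.01$.

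Given $X$, the points $(\zeta_i,f(Y_i)/h)$ are independent and identically distributed in $\mathbb R^{n+1}$. Slabs in that space have VC dimension $O(n)$. For large $C_1$, the uniform law of large numbers [16] shows that, except with probability $0.01$, the frequency of every slab among the first $N$ points is within $0.05$ of its probability.

By (9), the selected pair therefore satisfies $|f(Y)/h-a-\langle g_0,\zeta\rangle|\le3\beta\mu$ with probability at least $0.15$ for a fresh probe $Y=X'+h\zeta$. Using (9) again, $\hat p\ge1/10$ except with probability $0.01$. Also $\mathbb E[\|\hat v\|^2\mid B]\le B^2(1+n/N)\le2B^2$. Together these give $\mathbb P(\mathcal A)\ge0.32-0.04\ge1/4$.

*Validity of the cut.* Condition on $X$ and the first $N$ queries and readings. Assume that a pair was found and that $\mathcal S$ fails. Put $p=\mathbb E\hat p$ and $v=\mathbb E\hat v$, so that $\|v\|\le B$.

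If $p<1/20$, then $\mathcal A$ has probability at most $e^{-N/200}$. By (6), the ratio in (8) is at most $1+\sqrt n\|z\|$. This case satisfies (8) for large $C_1$.

Suppose that $p\ge1/20$. For $i>N$, let $F_i$ be the cost at query $i$, and let $I_i=1_{\{|r_i|\le B\}}$. Gaussian integration by parts gives

$$\begin{aligned}\mathbb E[\psi(r_i)\zeta_i]&=\mathbb E[I_i(\nabla F_i(Y_i)-g_0)],\\ \mathbb E[\psi(r_i)(\|\zeta_i\|^2-n)]&=\mathbb E[I_i\langle\nabla F_i(Y_i)-g_0,\zeta_i\rangle].\end{aligned} \tag{10}$$

Thus $G=g_0+v/p$ is a weighted average of true gradients of the changing costs. Since $z-X'=(z-Y_i)+h\zeta_i$, convexity and (10) give

$$p\langle G,z-X'\rangle\le\frac1N\sum_{i>N}\mathbb E\big[I_i(F_i(z)-F_i(Y_i))\big]+h\big(B\sqrt{2n}+\|g_0\|\big).$$

The last term is at most $\beta\mu$, by (6) and $h\le\beta^2/n$.

Gaps change by at most $\varepsilon/20$ during the stage, and $\mathcal S$ fails. So $F_i(z)-F_i(Y_i)\le-0.9\varepsilon$ except with probability $0.01$, and this difference never exceeds $\varepsilon/20$. Dividing by $p\ge1/20$ gives

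$$\langle G,z-X'\rangle\le-0.7\varepsilon+20\beta\mu.$$

For small $\beta$ we have $m(G)\le\mu+20B\le2\mu$. Hence

$$(\langle\hat g,z\rangle+\varepsilon/2)_+\le20\beta\mu+2\mu\|X\|_\nu+|\langle\hat g-G,z\rangle|. \tag{11}$$

On $\mathcal A$,

$$\hat g-G=\frac{\hat v-v}{\hat p}+\frac{v(p-\hat p)}{p\hat p}.$$

The variances of $\langle\hat v,z\rangle$ and $\hat p$ are at most $B^2\|z\|^2/N$ and $1/N$. Therefore

$$\mathbb E\big[1_{\mathcal A}|\langle\hat g-G,z\rangle|\big]\le210B\|z\|/\sqrt N.$$

Also on $\mathcal A$, $m(\hat g)+\varepsilon/2\ge\mu/2-200B\ge\mu/4$. Divide (11) by $\mu/4$, remove the conditioning, and use (7). This proves (8). □

We can now state the main algorithmic result.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ with the following property. For $\varepsilon\in(0,1]$, $\Lambda\ge\log(2n/\varepsilon)$ and $T=\lceil C_0n^2\Lambda^2\rceil$, there is a randomised strategy that makes $T$ queries, all in $2\mathbb B$, and returns a point $y$. If $f_1,\dots,f_T$ are convex and 1-Lipschitz, satisfy Assumption 1 with $\delta=\varepsilon/(50T)$, and $f_1$ has a minimiser in $\mathbb B$, then*

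$$\mathbb P\big(\operatorname{gap}_T(y)\le2\varepsilon\big)\ge3/4.$$

*Proof.* Use the first query to normalise $f_1(0)=0$. Since $h$ is of order $1/(n\Lambda^2)$, the drift hypothesis of Lemma 2 holds for large $C_0$.

*A known prior.* Suppose first that the sequence is drawn from a known, finitely supported prior. Let $z_0\in\mathbb B$ be a minimiser of $f_1$, and put $z=z_0+\rho U$ with $U$ independent of everything else. Every gap of $z$ is at most $\rho+2T\delta=\varepsilon/20$.

Run stages in succession, each with $\nu$ equal to the current posterior law of $z$. For the analysis, reveal after each stage whether it was successful, and stop at the first successful stage $\tau$. A real strategy reproduces this process up to stage $\tau$: it conditions on its own observations and on all earlier stages having been unsuccessful.

Let $\pi$ be the conditional probability that the current stage succeeds. Apply Lemma 1 with $E=\mathcal A\setminus\mathcal S$, $g=\hat g$ and $b=\varepsilon/2$. Average Lemma 2 over the posterior, using $\mathbb E\|z\|=\sqrt n$. For small $\beta$, the conditional expected decrease of $\Phi$ is at least

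$$\frac1{2nK^2}\Big(\frac{1/4-\pi}{20}-2C\beta\Big)\ge\frac1{2nK^2}\Big(\frac1{100}-\frac\pi{20}\Big).$$

Sum over the first $\min\{\tau,J\}$ stages. The expected sum of the $\pi$'s is at most one, so (2) gives

$$\mathbb E\min\{\tau,J\}\le5+200nK^2\log(400/\varepsilon).$$

Thus $\mathbb P(\tau\le J)\ge0.95$ for some $J=O(nK^2\Lambda)$. For large $C_0$, these $J$ stages fit within the budget $T$. In a successful stage, some query has $\operatorname{gap}_1\le1.1\varepsilon$, except with probability $0.99^{2N}\le0.01$.

Each query has marginal law $\mathcal N(0,s^2I)$ in its stage's coordinates. If $\|Y_i\|_\nu\le\beta$, its original Euclidean distance from $\bar z$ is at most $3\beta$, so it lies in $2\mathbb B$. By (7), for large $C_2$ all queries lie in $2\mathbb B$ except with probability $0.01$. Stop instead of making any query outside $2\mathbb B$.

For every finitely supported prior, we now have a strategy that queries a point with $\operatorname{gap}_1\le1.1\varepsilon$ with probability at least $0.9$.

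*Removing the prior.* The normalised sequences form a totally bounded set in the supremum norm on $2\mathbb B$. Choose a finite $\eta$-net of such sequences, with $\eta=\delta/(100T)$. Consider strategies that see the values only through the added uniform noise. Their vectors of success probabilities, indexed by the net, form a convex set. By the minimax theorem, one strategy succeeds with probability at least $0.89$ on every member of the net.

Replacing a sequence by its neighbour in the net changes the law of all readings by at most $T\eta/(2\delta)<0.01$ in total variation. It changes $\operatorname{gap}_1$ by at most $2\eta$ on $2\mathbb B$. So for every sequence, with probability at least $3/4$, some query has $\operatorname{gap}_1\le1.2\varepsilon$.

Return the query with the smallest reading. Each reading differs from the value of $f_1$ by at most $T\delta=\varepsilon/50$, so the returned point has $\operatorname{gap}_T\le2\varepsilon$. □

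**Corollary 4.** *For all $n\ge2$,*

$$\mathcal G\le C\min\Big\{1,(n\delta)^{1/3},n^2\delta\log^2\frac{2n}\delta\Big\},\qquad\mathcal E\le Cn\log(n\kappa)\sqrt{\delta/\sigma}.$$

*Proof.* Work in blocks of at most $2T$ steps, and report an incumbent $y$ throughout each block. In each block run Theorem 3. Then evaluate its output and $y$ in consecutive steps, and keep the point with the smaller value. Put $\varepsilon=50T\delta$. Drift and this comparison add at most $\varepsilon$ to a gap during one block. Let $\Delta_j$ be the incumbent's gap at the start of block $j$.

Under Assumption 2, take $\Lambda=\log(2n/\delta)$. The point $0$ always has gap at most $1$, so we may assume $\varepsilon\le1$. Then

$$\mathbb E\Delta_{j+1}\le\tfrac14\mathbb E\Delta_j+3\varepsilon,$$

which gives $\mathcal G\le C\varepsilon$. Lemma 7 (in the appendix) supplies the term $(n\delta)^{1/3}$.

Under Assumption 3, take $\Lambda=\log(144n\kappa^3)$. Begin each block with $n+1$ queries that form coordinate differences at $y$, with increment $\sqrt{n\delta/L}$. The resulting vector $q$ is within $e=\frac32n\sqrt{L\delta}$ of the gradient at $y$ of the block's first cost. Set

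$$R=\frac{\|q\|+e}\sigma+\sqrt{\varepsilon/\sigma},\qquad\varepsilon'=\max\Big\{\varepsilon,\frac{\sigma R^2}{24\kappa^2}\Big\}.$$

By strong convexity, all minimisers in the block lie within $R$ of $y$. Smoothness and strong convexity, with $n^2\delta\le\varepsilon/50$, give $\sigma R^2\le6\kappa^2(\Delta_j+\varepsilon)$. Hence $\varepsilon'\le\Delta_j/4+\varepsilon$.

The functions $x\mapsto f_t(y+Rx)/(3LR^2)$ have gradients of norm at most one on $2\mathbb B$. Infimal convolution with $\|\cdot\|$ makes them globally 1-Lipschitz. It preserves their values on $2\mathbb B$, their minima and the drift bound. Theorem 3 therefore applies with accuracy $\varepsilon'/(3LR^2)\in[1/(72\kappa^3),1]$, and gives

$$\mathbb E[\Delta_{j+1}\mid\Delta_j]\le\tfrac34\big(\tfrac12\Delta_j+2\varepsilon\big)+\tfrac14\Delta_j+\varepsilon.$$

Thus $\limsup_t\mathbb E\operatorname{gap}_t(y_t)\le8\varepsilon$. Since $\|y_t-x_t^\star\|^2\le2\operatorname{gap}_t(y_t)/\sigma$, the bound on $\mathcal E$ follows. □

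**Remark II.2** (Computational Complexity)**.** *Theorem 3 bounds oracle calls only. Its strategy is obtained from a game over a net of cost sequences, and no polynomial running time is claimed.*

## III. An Evading Minimiser and Lower Bounds

The source in [1] evades an agent by reacting to its position. This section shows that a minimiser can evade every algorithm without observing it. Many hidden linear forms are first raised slowly to a common level. A few of them, chosen at random, are then raised slightly further. The algorithm does not know which forms to study until little time remains.

**Theorem 5.** *For $n$ larger than an absolute constant,*

$$\mathcal G\ge\frac c{\log^2n}\min\{1,(n\delta)^{1/3},n^2\delta\}.$$

*If also $\kappa\ge n^6$, then $\mathcal E\ge c\,n\sqrt{\delta/\sigma}/\log n$.*

*Proof.* Let $c_1$ be a small absolute constant and $k$ an integer with $1\le k\le c_1n/\log n$. Put

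$$\gamma=\frac1{4\sqrt k},\qquad M=\lceil1/\gamma\rceil,\qquad T_1=\Big\lfloor\frac{c_1nk}{\log n}\Big\rfloor,\qquad T_0=MT_1,\qquad d=\frac\gamma{T_1}.$$

Draw $kM$ independent vectors $a_i$ uniformly from $\{\pm n^{-1/2}\}^n$, arranged in $k$ groups of size $M$. Let $S$ contain one independent, uniformly chosen index from each group. Define

$$F_t(x)=\max\Big\{2\|x\|-1,\ \max_i\big(\langle a_i,x\rangle+b_i(t)\big)\Big\}.$$

An *episode* has three phases.

1. All $b_i$ rise linearly from $-1$ to $0$ in $T_0$ steps.
2. Those with $i\in S$ rise linearly to $\gamma$ in $T_1$ steps.
3. All return to $-1$, changing by at most $d$ per step.

At the end, $F_t=2\|x\|-1$, and the next episode uses fresh vectors and a fresh $S$. Each $F_t$ is convex and 2-Lipschitz, with its minimisers in $\mathbb B$.

The oracle returns $F_t(x_t)+\omega_t$, where the $\omega_t$ are independent and uniform on $[0,d]$. The functions $F_t+\omega_t$ change by at most $2d$ per step. We analyse the estimate $y$ and the function $F$ at the end of phase 2 of one episode. Earlier episodes are independent of this one and can be treated as part of the algorithm's random seed.

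*The posterior is a product.* The oracle can be simulated by drawing $\theta_t$ uniformly from $[0,d]$ and rounding $F_t(x_t)$ up to the grid $\theta_t+d\mathbb Z$. Reveal the $\theta_t$. With each answer, also reveal the first piece of the maximum that attains the rounded value. Reveal $S$ after phase 1.

Condition on the seed and the $\theta_t$. Each answer is then an intersection of conditions that each involve a single $a_i$. Hence the $a_i$ remain independent given the transcript.

Queries with $\|x_t\|>2$ reveal nothing, since the first piece dominates there. Any other query has at most $(4/d+2)(kM+1)$ possible answers. So each answer has entropy at most $\ell=C\log n$.

Let $D_i$ be the relative entropy of the posterior of $a_i$ with respect to its prior. By the product structure, $\mathbb E\sum_iD_i\le T_0\ell$ after phase 1. That phase is independent of $S$, so at that time $\mathbb E\sum_{i\in S}D_i\le T_0\ell/M$. By the chain rule for mutual information, phase 2 adds at most $T_1\ell$. Thus, at the end of phase 2,

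$$\mathbb E\sum_{i\in S}D_i\le2T_1\ell.$$

Let $\mu_i$ be the posterior mean of $a_i$. The prior satisfies $\mathbb Ee^{\langle u,a_i\rangle}\le e^{\|u\|^2/(2n)}$. The variational formula for relative entropy, with $u=n\mu_i$, gives $\|\mu_i\|^2\le2D_i/n$. Conditional independence gives

$$k-\mathbb E\Big\|\sum_{i\in S}\mu_i\Big\|^2=\mathbb E\Big\|\sum_{i\in S}(a_i-\mu_i)\Big\|^2=k-\mathbb E\sum_{i\in S}\|\mu_i\|^2.$$

Therefore

$$\mathbb E\Big\|\sum_{i\in S}\mu_i\Big\|^2\le4T_1\ell/n\le Cc_1k. \tag{12}$$

*The estimate misses the minimum.* Put $\bar a=k^{-1}\sum_{i\in S}a_i$ and $W=\langle\bar a,y\rangle1_{\{\|y\|\le2\}}$. For small $c_1$, (12) gives $\mathbb EW\ge-\gamma/8$. Also $\mathbb EW^2\le4/k=64\gamma^2$. Applying Cauchy–Schwarz to $W+\gamma/4$ gives

$$\mathbb P(W>-\gamma/4)\ge66^{-2}.$$

By Hoeffding's inequality and a union bound, except with probability $2kMe^{-n/(32k)}\le10^{-5}$,

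$$\Big|\Big\langle a_i,\sum_{j\in S\setminus\{i\}}a_j\Big\rangle\Big|\le\frac14\quad\text{for every }i.$$

On this event, $x^\circ=-\gamma\sum_{j\in S}a_j$ satisfies $F(x^\circ)\le\gamma/4$ and $\|x^\circ\|^2\le5/64$, and $\|\bar a\|\le4.5\gamma$. With probability at least $p_0=1/5000$, these inequalities and $W>-\gamma/4$ all hold. Call this event $\mathcal B$.

For all $x$,

$$F(x)\ge\max\{\gamma+\langle\bar a,x\rangle,\ 2\|x\|-1\}. \tag{13}$$

Hence $F(y)-\min F\ge\gamma/2$ on $\mathcal B$.

*Lipschitz costs.* Take $f_t=\frac12\min\{1,\delta/d\}(F_t+\omega_t)$. Assumptions 1 and 2 hold. On $\mathcal B$ the gap is at least

$$\tfrac14\min\{\gamma,\delta T_1\}\ge c\min\{k^{-1/2},\ \delta nk/\log n\}.$$

Choose $k$ to be the integer part of $\min\{c_1n/\log n,\ \max\{1,(n\delta)^{-2/3}\}\}$. This gives the claimed gap, with probability at least $p_0$, in every episode.

*Smooth, strongly convex costs.* Take $k=\lfloor c_1n/\log n\rfloor$ and $\eta=p_0d/(6(T_0+T_1))$. Let $\tilde F_t$ be the Moreau envelope of $F_t$ with parameter $\eta$, mollified at radius $\eta/2$. Then

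$$|\tilde F_t-F_t|\le3\eta,\qquad0\preceq\nabla^2\tilde F_t\preceq I/\eta,$$

and the drift bound is preserved. Define

$$f_t(x)=\frac\delta{2d}\Big(\tilde F_t(x/R)+\omega_t+\frac\gamma2\|x/R\|^2\Big),\qquad R^2=\frac{\delta T_1}{2\sigma}.$$

These costs satisfy Assumption 1 and are $\sigma$-strongly convex. Their condition number is at most $1+1/(\eta\gamma)\le Ck^{3/2}T_1^2\le n^6$, so Assumption 3 holds.

Rescale so that $R=1$. The quadratic term is known to the algorithm. Replacing $F_t$ by $\tilde F_t$ changes the joint law of the vectors, $S$ and the readings by at most $3\eta(T_0+T_1)/d=p_0/2$ in total variation. Thus $\mathcal B$ still has probability at least $p_0/2$.

On $\mathcal B$, comparison with $x^\circ$ shows that the minimiser $x^\star$ satisfies

$$F(x^\star)\le\gamma/4+5\gamma/128+6\eta\le\gamma/2.$$

By (13), $\langle\bar a,x^\star\rangle\le-\gamma/2$ and $\|x^\star\|\le1$. Either $\|y\|>2$, or $\langle\bar a,y-x^\star\rangle\ge\gamma/4$. In both cases $\|y-x^\star\|\ge1/18$. In the original scale, this distance is $R/18\ge c\,n\sqrt{\delta/\sigma}/\log n$.

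Finally, in either class, let $q_j$ be the probability of the stated error in episode $j$, given the entire cost sequence. Then $0\le q_j\le1$ and $\mathbb Eq_j\ge p_0/2$. By the reverse Fatou lemma, some fixed sequence has $\limsup_jq_j\ge p_0/2$. This proves both bounds. □

## IV. Conclusion

For Lipschitz convex costs that are fixed in advance and drift by at most $\delta$ per evaluation, the minimax suboptimality was determined up to logarithmic factors. Under slow drift it is of order $n^2\delta$, so the worst case is to lose the drift accumulated over about $n^2$ evaluations. For smooth strongly convex costs, a tracking error of order $n\sqrt{\delta/\sigma}$ is attainable up to logarithmic factors, and it is unavoidable when $\kappa\ge n^6$.

The optimal tracking error for smaller condition numbers is not determined here. It also remains open whether the upper bounds can be attained in polynomial time, or against costs that react to each query.

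## Appendix

**Lemma 6.** *Every admissible law has affine coordinates in which (6) holds. In these coordinates, if $ne^{-K^2/2}\le1$, then*

$$\mathbb E\|\xi\|_\nu\le(K+1)\sqrt n,\qquad\mathbb P\big(\|\xi\|_\nu>(K+1)\sqrt n\big)\le ne^{-K^2/2}.$$

*Proof.* Centre $z$ and minimise $\mathbb E\|Az\|$ over $\det A=1$. The minimum exists because the law does not lie in a hyperplane. Apply the minimiser and rescale so that $\mathbb E\|z\|=\sqrt n$. The law has no atoms, so the first-order condition reads

$$\mathbb E\big[zz^\top/\|z\|\big]=I/\sqrt n.$$

Hence $\|g\|^2/\sqrt n=\mathbb E[\langle g,z\rangle^2/\|z\|]\le\|g\|m(g)$. Cauchy–Schwarz gives $m(g)^2\le\mathbb E[\langle g,z\rangle^2/\|z\|]\,\mathbb E\|z\|=\|g\|^2$. This proves (6).

Put $\hat z=z/\|z\|$ and $V(\xi)=\mathbb E_z\big[\|z\|(|\langle\xi,\hat z\rangle|-K)_+\big]$. For every $g$,

$$\langle g,\xi\rangle=\sqrt n\,\mathbb E_z\langle g,z\rangle\langle\xi,\hat z\rangle\le\sqrt n\,m(g)\big(K+\sqrt n\,V(\xi)\big).$$

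Since $\mathbb EV(\xi)\le\sqrt n\,e^{-K^2/2}$, the first bound follows by taking expectations and the second by Markov's inequality. □

The last lemma is the usual two-point gradient argument [17], with restarts as in [2].

**Lemma 7.** *If $n\delta\le1$, then $\mathcal G\le C(n\delta)^{1/3}$.*

*Proof.* Use blocks of $q=\lceil(n/\delta^2)^{1/3}\rceil$ iterations, with two queries per iteration, starting from $u_1=0$. For independent standard Gaussian vectors $\zeta$ and $\zeta'$, set

$$g_i=\frac{f_{t+1}(u_i+\delta\zeta)-f_t(u_i+\delta\zeta')}\delta\,\zeta.$$

Let $u_{i+1}$ be the projection of $u_i-g_i/\sqrt{nq}$ onto $\mathbb B$.

The conditional mean of $g_i$ is the gradient at $u_i$ of a Gaussian smoothing of $f_{t+1}$. This smoothing is convex and lies within $\delta\sqrt n$ of $f_{t+1}$. By Gaussian concentration and Assumption 1, the difference quotient has fourth moment at most $C$. Hence $\mathbb E\|g_i\|^2\le Cn$.

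For any $x\in\mathbb B$, projected gradient descent satisfies

$$\sum_i\langle g_i,u_i-x\rangle\le\frac{\sqrt{nq}}2+\frac{\sum_i\|g_i\|^2}{2\sqrt{nq}}.$$

Take $x$ to be a minimiser of the block's first cost, and report the average of the $u_i$ throughout the next block. Its expected gap is at most

$$C\big(\sqrt{n/q}+\delta\sqrt n+q\delta\big)\le C(n\delta)^{1/3}.\qquad\square$$
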